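# Stable Flows over Time with and without Kirchhoff's Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stable flows in a network whose edges have transit times and whose capacities, preferences and production mappings stay fixed for \(T\) periods. Known algorithms expand the network in time, so they are exponential in the encoding length of \(T\). We first show that some stable flow is a wave: on every edge it rises and then falls. When all agents obey Kirchhoff's law, we compute such a flow in time polynomial in \(\log T\) and the size of the network, provided that either the transit times or the capacities are polynomially bounded. In each of these two cases, admitting agents whose outflow is twice their inflow makes the problem at least as hard as mean payoff games. For indivisible goods, polynomially bounded capacities and arbitrary monotone mappings, the problem is polynomial-time equivalent to solving these games.

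## 1 Introduction

The stable marriage theorem of Gale and Shapley [1] was extended to supply chains by Ostrovsky [2] and to capacitated networks by Fleiner [3]. Vertices are agents, edges are contracts, and a flow is stable if no chain of agents can agree to trade more. When every agent obeys Kirchhoff's law, a stable flow can be found in polynomial time [4]. Lin and Nguyen [5] dropped this law in order to model production. They let the outflow of an agent be a monotone piecewise linear function of its inflow, and showed that a stable flow can still be found in polynomial time.

Production and shipping also take time. Cseh, Matuschke and Skutella [6] introduced stable flows over time for Kirchhoff networks. They proved existence, gave a pseudo-polynomial algorithm, and established periodic behavior for an infinite horizon. The static algorithms also apply to the time-expanded network, but this network has one copy of every agent for each of the \(T\) periods. For maximum flows and quickest transshipments, time expansion can be avoided [7,8]. Flows over time with gains have been studied as optimization problems without preferences; see [9]. To our knowledge, no algorithm for stable flows over time with running time polynomial in \(\log T\) was known, even for unit capacities.

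We give such algorithms, and we show that Kirchhoff's law, which is dispensable in the static problem, matters over time. The network data are constant in time throughout. In the following table, "small" means polynomially bounded and all other numbers are given in binary.

| | Kirchhoff agents only | Agents that double their inflow allowed |
|---|---|---|
| Small transit times | polynomial | at least as hard as mean payoff games |
| Small capacities | polynomial | at least as hard as mean payoff games; equivalent to them for indivisible goods |

Whether mean payoff games can be solved in polynomial time is a long-standing open question. We do not settle the Kirchhoff case in which transit times and capacities are both large.

In Section 2, we define the model and describe flows by the positions that agents have reached in their preference lists.

In Section 3, we show that the positions can be chosen to be nondecreasing in time. This uses Tarski's theorem [10], whose role in matching theory is well known [2,11].

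In Section 4, we give the algorithms. Under Kirchhoff's law, the times at which the positions advance form a fixed point of a sorting circuit, and sorting does not expand Euclidean distances. With large capacities there are exponentially many such times. The main step is a cutting plane that involves only a constant number of them per edge. Mayr and Subramanian [12] and Feder [13] related stable matchings to comparator circuits and nonexpansive maps. The passage from signals to switching times is the zero-one principle for sorting networks [14], and Huang, Khachiyan and Sikorski [15] applied the ellipsoid method to nonexpansive maps.

In Section 5, we treat production. An agent that doubles its inflow can copy a switching time, by a gadget similar to the PURIFY gate of [16]. This leads to the AND/OR timing constraints that Möhring, Skutella and Stork [17] related to mean payoff games.

## 2 Preliminaries

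### 2.1 Agents, flows over time, and stability

A network is a digraph whose vertices are a source \(s\), a sink \(z\), and a set \(V\) of agents. No edge enters \(s\) or leaves \(z\), and no vertex is isolated. Each edge \(e\) has an integer capacity \(c_e\ge1\) and an integer transit time \(\tau_e\ge0\). Parallel edges are allowed, and so are loops with positive transit time, which model storage. Each agent ranks its incoming edges strictly and its outgoing edges strictly.

We write \(m\) for the number of edges, \(U=\max_e c_e\), \(D=\max\{1,\max_e\tau_e\}\), and \(x^+=\max\{x,0\}\).

**Definition 1.** Each agent \(v\) has a set \(\Gamma_v\) of feasible pairs of inflow and outflow.

1. For *divisible goods*, \(\Gamma_v\) is the graph of a continuous, strictly increasing function \(g_v\) with \(g_v(0)=0\).
2. For *indivisible goods*, all flows are integers and \(\Gamma_v\) is a lattice path. It starts at \((0,0)\), uses the steps \((1,0)\), \((0,1)\) and \((1,1)\), and has unbounded first coordinate.

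Let \(g_v^{\min}(x)\) and \(g_v^{\max}(x)\) be the least and the largest \(y\) with \((x,y)\in\Gamma_v\). For indivisible goods, these are given by tables.

A *Kirchhoff agent* has outflow equal to its inflow. A *doubling agent* turns inflow \(x\) into outflow \(2x\). For indivisible goods, its path also contains the points \((x,2x-1)\) with \(x\ge1\).

**Definition 2.** The time-expanded network with horizon \(T\) has a copy \(v(t)\) of each vertex for each integer \(t\in[0,T)\). For \(e=uv\), it has an edge from \(u(t)\) to \(v(t+\tau_e)\) whenever both copies exist. Capacities and preferences are inherited. A *flow over time* gives this edge a value \(f_e(t)\in[0,c_e]\), so that the inflow \(I\) and outflow \(O\) of each copy of an agent \(v\) satisfy \((I,O)\in\Gamma_v\).

**Definition 3.** A nonempty walk of unsaturated edges in the time-expanded network is *blocking* if both of the following hold.

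1. Its first vertex is a copy of \(s\), or prefers the first edge to an outgoing edge with positive flow, or (for indivisible goods) has \((I,O+1)\in\Gamma_v\).
2. Its last vertex is a copy of \(z\), or prefers the last edge to an incoming edge with positive flow, or (for indivisible goods) has \((I+1,O)\in\Gamma_v\).

A flow over time is *stable* if it has no blocking walk.

For divisible goods this is the stability notion of [3,5], since a small positive amount can be pushed along any walk of unsaturated edges. To *compute* a flow over time means to produce a description from which any requested \(f_e(t)\) can be evaluated in polynomial time.

### 2.2 Positions

For each vertex \(v\), list its outgoing edges from best to worst, followed by its incoming edges from worst to best. For \(s\) and \(z\) the order is arbitrary. Lay out the list as consecutive intervals of lengths \(c_e\). They cover an interval \([0,C_v]\), and the outgoing edges cover \([0,C_v^{\rm out}]\).

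A *position* is a number \(p_v(t)\in[0,C_v]\), which is an integer for indivisible goods. We always impose the boundary values

\[
p_v(t)=0\ \ (t<0),\qquad p_v(t)=C_v\ \ (t\ge T),\qquad p_s(t)=C_s\ \ (t\ge0),\qquad p_z(t)=0\ \ (t<T).
\]

Let \(e=uv\). The *offer* \(\alpha_e(t)\) is the length of the part of \(e\)'s interval in the list of \(u\) that lies to the left of \(p_u(t)\). The *refusal* \(\rho_e(t)\) is the length of the part of \(e\)'s interval in the list of \(v\) that lies to the left of \(p_v(t+\tau_e)\). Put

\[
f_e(t)=\min\{\alpha_e(t),\,c_e-\rho_e(t)\}. \tag{1}
\]

By the boundary values, \(f_e(t)=0\) whenever this copy of \(e\) does not exist.

**Definition 4.** Positions are *clearing* if (1) is a flow over time and, for indivisible goods, every copy of an agent satisfies the following.

1. If \(p_v(t)<C_v^{\rm out}\), then \((I,O+1)\notin\Gamma_v\).
2. If \(p_v(t)>C_v^{\rm out}\), then \((I+1,O)\notin\Gamma_v\).

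**Lemma 1.** *Clearing positions define a stable flow over time.*

*Proof.* Call an edge *withheld* if \(\alpha_e(t)<c_e\), and *refused* if \(\rho_e(t)>0\). Every unsaturated edge is of at least one kind.

The tail \(u\) of a withheld edge is an agent whose position is below \(C_u^{\rm out}\), and it offers nothing on worse edges. So a blocking walk cannot start with a withheld edge.

The head \(v\) of a refused edge is an agent whose position is above \(C_v^{\rm out}\), and it refuses all worse edges completely. So a blocking walk cannot end with a refused edge. Moreover, this head withholds no edge.

Thus the first edge of a blocking walk is refused. By induction so is the last one, a contradiction. ∎

## 3 Stable Flows That Are Waves

Fix the positions \(p\) of all copies other than \(v(t)\). Let \(I(q)\) and \(O(q)\) be the inflow and outflow of \(v(t)\) when it takes position \(q\). Call \(q\) *too small* if

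\[
O(q)<g_v^{\max}(I(q))\ \text{ and }\ q<C_v^{\rm out},\qquad\text{or}\qquad O(q)<g_v^{\min}(I(q))\ \text{ and }\ q\ge C_v^{\rm out}.
\]

The function \(O\) is nondecreasing and \(I\) is nonincreasing, so the positions that are too small form an initial segment. It does not contain \(C_v\), because \(I(C_v)=0\). Let \(\Psi(p)_v(t)\) be the least position that is not too small.

**Lemma 2.** *The map \(\Psi\) is monotone, and its fixed points are clearing.*

*Proof.* Raising other positions raises \(I(q)\) and lowers \(O(q)\). Hence \(\Psi\) is monotone.

Let \(q=\Psi(p)_v(t)\), \(I=I(q)\) and \(O=O(q)\). For divisible goods, continuity gives \(O=g_v(I)\). For indivisible goods, a unit step in \(q\) changes only \(O\) in the first part of the list and only \(I\) in the second part, each by at most one.

If \(q\le C_v^{\rm out}\), then either \(q=0\) or \(q-1\) is too small, and so \(O\le g_v^{\max}(I)\). Since \(q\) is not too small, we have \((I,O)\in\Gamma_v\), and \(O=g_v^{\max}(I)\) when \(q<C_v^{\rm out}\).

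If \(q>C_v^{\rm out}\), the step from \(q-1\) must have lowered the inflow. Hence

\[
g_v^{\min}(I)\le O<g_v^{\min}(I+1)\le g_v^{\max}(I)+1.
\]

Thus \((I,O)\in\Gamma_v\) and \((I+1,O)\notin\Gamma_v\). ∎

A flow over time is a *wave* if \(\{t:f_e(t)\ge y\}\) is an interval of integers for every edge \(e\) and every \(y>0\).

**Theorem 1.** *The least fixed point of \(\Psi\) is nondecreasing in time. In particular, every network has a stable flow over time that is a wave.*

*Proof.* The least fixed point \(p\) exists by Tarski's theorem. Define \(p'_v(t)=p_v(t+1)\) for agents \(v\) and \(0\le t<T\), and give \(p'\) the usual boundary values. These are nondecreasing in time, so \(p'_v(t)\le p_v(t+1)\) for all vertices and all integers \(t\).

The rule that defines \(\Psi\) does not depend on time. Hence \(\Psi(p')_v(t)\le\Psi(p)_v(t+1)=p'_v(t)\) for \(t<T-1\). For \(t=T-1\) the inequality holds because \(p'_v(t)=C_v\). So \(\Psi(p')\le p'\), and Tarski's theorem gives \(p\le p'\).

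Offers and refusals are therefore nondecreasing in time, and (1) is a wave. ∎

*Example 1.* A single Kirchhoff agent buys from \(s\) and sells to \(z\) along edges of capacity 1 and transit time 0. It also has a loop of capacity \(W\) and transit time 1, which it ranks first on both sides. Let \(T>2W\). It is stable to buy one unit at each time \(t<T-W\), to sell one unit at each time \(t\ge W\), and to store \(\min\{t+1,W,T-1-t\}\) units. So a wave can take exponentially many values even when \(D=1\).

## 4 Polynomial Time Algorithms for Kirchhoff Networks

**Theorem 2.** *Suppose that all agents are Kirchhoff agents. An integral stable flow over time that is a wave can be computed*

*(a) in time polynomial in \(m\), \(U\), \(\log D\) and \(\log T\), and*

*(b) in time polynomial in \(m\), \(D\), \(\log U\) and \(\log T\).*

### 4.1 A sorting circuit

From (1) we have \(f_e=\alpha_e-(\alpha_e+\rho_e-c_e)^+=\min\{\alpha_e+\rho_e,c_e\}-\rho_e\). Also, \(p_v(t)\) is the sum of the offers and refusals made by \(v(t)\). So Kirchhoff's law at \(v(t)\) is equivalent to

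\[
p_v(t)=\sum_{e\text{ into }v}\min\{\alpha_e(t-\tau_e)+\rho_e(t-\tau_e),\,c_e\}+\sum_{e\text{ out of }v}\big(\alpha_e(t)+\rho_e(t)-c_e\big)^+. \tag{2}
\]

We write these equations as a circuit. A *wire* \(a\) leaves one gate and enters one gate. It has an integer capacity \(c_a\) and an integer delay \(\delta_a\), and it carries a signal \(y_a(t)\in[0,c_a]\). The input of gate \(i\) is

\[
w_i(t)=\sum_{a\text{ into }i}y_a(t-\delta_a).
\]

The wires entering a gate and the wires leaving it have the same total capacity \(C_i\). There are two kinds of gates.

1. A *splitter* with quota \(b_i\) puts \(\min\{w_i(t),b_i\}\) on its *low* wire, of capacity \(b_i\). It puts \((w_i(t)-b_i)^+\) on its *high* wire.
2. A *window* \([t_0,t_1)\) has one outgoing wire. It outputs \(0\) for \(t<t_0\), outputs \(w_i(t)\) for \(t_0\le t<t_1\), and outputs \(C_i\) for \(t\ge t_1\).

Each vertex gets a window whose output is its position. This window is \([0,T)\) for an agent, \([0,0)\) for \(s\), and \([T,T)\) for \(z\). A chain of splitters without delays cuts the position into offers and refusals.

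Each edge \(e=uv\) gets a splitter with quota \(c_e\). It receives the offer of \(u\) with delay \(0\) and the refusal of \(v\) with delay \(-\tau_e\). Its low wire enters the window of \(v\) with delay \(\tau_e\), and its high wire enters the window of \(u\) with delay \(0\).

By (2), the solutions of this circuit are exactly the clearing positions. There are \(N=O(m)\) gates, the total capacity of the wires is \(n=O(m^2U)\), and every cycle of wires contains a window.

From now on, signals are integer-valued and \(t\) may be real. The equations only link times in the same coset \(\xi+\mathbb Z\), where \(0\le\xi<1\). A solution on any one coset, shifted by \(\xi\), is a solution on \(\mathbb Z\).

A nondecreasing, right-continuous signal that rises from \(0\) to \(c_a\) is described by its *stamps*

\[
\sigma_a(k)=\min\{t:y_a(t)\ge k\},\qquad k=1,\dots,c_a.
\]

On stamps, a gate acts as follows. It adds the delays to the incoming stamps and sorts them. A splitter gives the \(b_i\) smallest to its low wire and the rest to its high wire. A window projects each of them onto \([t_0,t_1]\). Applying all gates at once defines a map \(\Phi:\mathbb R^n\to\mathbb R^n\).

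Integer fixed points of \(\Phi\) are the nondecreasing solutions on \(\mathbb Z\). By Theorem 1 for indivisible goods, there is such a fixed point \(\sigma^*\). Its entries lie in \([-D,T]\).

**Lemma 3.** *Let \(\sigma\in\mathbb R^n\) and \(r=\sigma-\Phi(\sigma)\). If \(\|r\|_1\ge1\), then \(\langle r,\sigma-\sigma^*\rangle\ge 1/(2n)\).*

*Proof.* Sorting does not increase Euclidean distances, by the rearrangement inequality. Neither do translations and projections. Every stamp enters exactly one gate, so \(\|\Phi(\sigma)-\sigma^*\|_2\le\|\sigma-\sigma^*\|_2\). Squaring gives

\[
2\langle r,\sigma-\sigma^*\rangle\ge\|r\|_2^2\ge\|r\|_1^2/n. \qquad∎
\]

Both algorithms use the ellipsoid method in the following form.

**Lemma 4.** *Let \(x^*\in[-D,T]^k\) be unknown and let \(X=[-2D,T+D]^k\). Suppose that a procedure, given a rational \(x\in X\), either succeeds or returns a rational vector \(R\) with*

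\[
\|R\|_1\le n(T+6D)\qquad\text{and}\qquad\langle R,x-x^*\rangle\ge\frac1{2n}.
\]

*Then we can make it succeed with a number of calls, and a bit length of queries, polynomial in \(k\), \(\log n\), \(\log D\) and \(\log T\).*

*Proof.* The ball of radius \(1/(4n^2(T+6D))\) around \(x^*\) lies in \(X\). Each of its points \(x'\) satisfies \(\langle R,x'\rangle<\langle R,x\rangle\). So every unsuccessful call separates the query from this ball, and a query outside \(X\) is separated by a facet of \(X\). After polynomially many such cuts, the central-cut ellipsoid method [18, Theorem 3.2.1] would enclose the ball in an ellipsoid of smaller volume. ∎

### 4.2 Small capacities

*Proof of Theorem 2(a).* We apply Lemma 4 with \(k=n\) and \(x^*=\sigma^*\).

Given \(\sigma\), consider the coordinatewise roundings \(\lceil\sigma-\xi\rceil\) for \(0\le\xi<1\). There are at most \(n+1\) of them. If one is a fixed point of \(\Phi\), we are done.

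Suppose that none is. Each rounding is nondecreasing, fixes the integers and commutes with integer shifts, so it commutes with \(\Phi\). Hence \(\lceil\sigma-\xi\rceil\ne\lceil\Phi(\sigma)-\xi\rceil\) for every \(\xi\). The identity

\[
\int_0^1\big|\lceil x-\xi\rceil-\lceil x'-\xi\rceil\big|\,d\xi=|x-x'|
\]

shows that \(r=\sigma-\Phi(\sigma)\) has \(\|r\|_1\ge1\). All entries of \(\sigma\) and \(\Phi(\sigma)\) lie in \([-3D,T+3D]\). By Lemma 3, we can return \(R=r\). ∎

### 4.3 Small transit times

Now \(n\) may be exponential. Instead of all stamps, we guess only the time at which each splitter fills its quota. Let \(\theta_i^*\) be the largest stamp of \(\sigma^*\) on the low wire of splitter \(i\).

Given *pins* \(\theta_i\in[-2D,T+D]\), the *pinned circuit* replaces the rule of each splitter by

\[
(\text{low},\text{high})=
\begin{cases}
\big(\min\{w_i(t),b_i\},\ 0\big)&\text{if }t<\theta_i,\\[2pt]
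\big(b_i,\ (w_i(t)-b_i)^+\big)&\text{if }t\ge\theta_i.
\end{cases}
\]

All outputs are nondecreasing in both the input and the time. Iterating from the zero signals therefore converges pointwise to a least solution, which is nondecreasing in time. Like each iterate, it is right-continuous and jumps only at times in \(\mathbb Z\) or in some \(\theta_i+\mathbb Z\). A path between consecutive windows has at most one negative and one positive delay. So all signals and inputs are zero before time \(-3D\) and full from time \(T+3D\) on.

For this least solution, define the *discrepancy* of splitter \(i\) by

\[
d_i(t)=
\begin{cases}
(w_i(t)-b_i)^+&\text{if }t<\theta_i,\\[2pt]
-(b_i-w_i(t))^+&\text{if }t\ge\theta_i,
\end{cases}
\qquad\text{and put}\qquad R_i=\int_{\mathbb R}d_i(t)\,dt .
\]

If all discrepancies vanish on a coset, the pinned solution solves the original circuit on that coset. Otherwise we obtain a cut.

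**Lemma 5.** *If every coset contains a time with a nonzero discrepancy, then*

\[
\|R\|_1\le n(T+6D)\qquad\text{and}\qquad\langle R,\theta-\theta^*\rangle\ge\frac1{2n}.
\]

*Proof.* Let \(\sigma\) be the stamps of the pinned solution, and let \(r=\sigma-\Phi(\sigma)\). The entries of \(r\) on wires leaving a window are zero.

Fix a splitter \(i\), and let \(u_1\le\dots\le u_{C_i}\) be its delayed and sorted input stamps. Number its output stamps from \(1\) to \(C_i\), starting with the low wire. The \(k\)-th output of \(\Phi(\sigma)\) is \(u_k\). The pinned splitter outputs \(\min\{u_k,\theta_i\}\) for \(k\le b_i\) and \(\max\{u_k,\theta_i\}\) for \(k>b_i\). Therefore

\[
r_k=-(u_k-\theta_i)^+\quad(k\le b_i),\qquad r_k=(\theta_i-u_k)^+\quad(k>b_i).
\]

Since \(w_i(t)\) counts the \(k\) with \(u_k\le t\), this gives

\[
\sum_k r_k=R_i\qquad\text{and}\qquad\sum_k|r_k|=\int_{\mathbb R}|d_i(t)|\,dt.
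\]

Discrepancies are integers, so each coset contributes at least one to \(\sum_i\sum_t|d_i(t)|\). Integrating over the cosets gives \(\|r\|_1\ge1\). Also \(\|R\|_1\le\|r\|_1\le n(T+6D)\).

If \(r_k\ne0\), then \(\sigma_k=\theta_i\). For \(k\le b_i\) we have \(r_k\le0\) and \(\sigma_k^*\le\theta_i^*\). For \(k>b_i\) we have \(r_k\ge0\) and \(\sigma_k^*\ge\theta_i^*\). In both cases,

\[
r_k(\sigma_k-\sigma_k^*)\le r_k(\theta_i-\theta_i^*).
\]

Summing over \(k\) and \(i\) yields \(\langle R,\theta-\theta^*\rangle\ge\langle r,\sigma-\sigma^*\rangle\). Now apply Lemma 3. ∎

It remains to solve the pinned circuit without expanding it in time.

**Lemma 6.** *For integer pins, the least solution of the pinned circuit on \(\mathbb Z\) can be computed in time polynomial in \(N\), \(D\), \(\log U\) and \(\log T\). For each gate \(i\), the output partitions the times into polynomially many arithmetic progressions and gives \(w_i\) as an affine function on each.*

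*Proof.* A *ramp* is a function \(x\mapsto\min\{u,\max\{l,x+d\}\}\) with \(l\le u\). Ramps are closed under composition and under adding constants, so their iterates can be computed by repeated squaring. The least fixed point of a ramp is \(u\) if \(d>0\) and \(l\) otherwise. An orbit of a ramp splits into at most three arithmetic progressions.

At each time, the rule of a gate makes at most one outgoing wire depend on the input. Call this wire *live*. Its value is a ramp of the input. Join the pair \((i,t)\) to \((j,t+\delta_a)\) when \(a\) is the live wire of \(i\) at time \(t\) and enters \(j\). The resulting graph \(\mathcal G\) has out-degree at most one. In particular, a cycle of \(\mathcal G\) influences nothing outside itself.

The pins, together with \(0\) and \(T\), cut \(\mathbb Z\) into \(O(N)\) intervals. Within an interval \(J\) the rules do not change, and the live wires form a graph \(G_J\) on the gates with out-degree at most one. Put \(H=ND\). Call \((i,t)\) *deep* if \([t-3H,t+3H]\) lies within one interval \(J\), and *shallow* otherwise. There are \(O(N^2H)\) shallow pairs. We first eliminate the deep pairs.

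Suppose that \(i\) lies on no cycle of \(G_J\). The gates that reach \(i\) form a tree of depth less than \(N\). Evaluating this tree gives \(w_i(t)\) as a constant that depends only on \(i\) and \(J\). For this it is enough that \([t-H,t+H]\) lies within \(J\).

Suppose next that \((i,t)\) is deep and that \(i\) lies on a cycle of \(G_J\) with total delay \(P\). Then \(|P|\le H\). Also \(J\subseteq[0,T)\), because the cycle contains a live window. Walk backwards once around the cycle from \((i,t)\). All inputs from outside the cycle are constants, by the previous paragraph. Hence

\[
w_i(t)=\psi(w_i(t-P)) \tag{3}
\]

for a ramp \(\psi\) that depends only on \(i\) and \(J\).

If \(P=0\), the pair lies on a cycle of \(\mathcal G\), and \(w_i(t)\) is the least fixed point of \(\psi\). This is again a known constant. If \(P\ne0\), follow the cycle backwards to the first shallow pair. This path is periodic, so its end can be located by division. Repeated squaring gives the ramp that expresses \(w_i(t)\) in terms of the value at that end.

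Substitute these constants and ramps into the equations of the shallow pairs. We obtain a system of polynomial size in which each unknown occurs on at most one right-hand side. Unknowns that lie on no cycle of this system are evaluated in topological order. Each cycle of the system is a contracted cycle of \(\mathcal G\) whose outside inputs are now known. On it, the least solution is given by the least fixed point of the composed ramp.

This determines all shallow values. The deep values of a gate in \(J\) are either constant or obey (3) with \(P\ne0\). In the second case, each residue class modulo \(P\) is an orbit of \(\psi\) that starts at a shallow value. This gives the required partition. ∎

*Proof of Theorem 2(b).* We apply Lemma 4 with one coordinate for each splitter and \(x^*=\theta^*\).

Let \(\theta\) be a query. On the coset \(\xi+\mathbb Z\), the pinned circuit is a shifted copy of the circuit on \(\mathbb Z\) with the integer pins \(\lceil\theta_i-\xi\rceil\). The range \([0,1)\) of \(\xi\) splits into at most \(N+1\) intervals on which these pins are constant. We solve each of these circuits by Lemma 6.

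The sums \(\sum_t d_i(t)\) and \(\sum_t|d_i(t)|\) then split into polynomially many arithmetic series, so they can be computed exactly. If all discrepancies vanish for one of the circuits, its solution gives nondecreasing clearing positions, and we are done by Lemma 1. Otherwise we obtain \(R_i\) by weighting the sums \(\sum_t d_i(t)\) with the lengths of the intervals of \(\xi\). By Lemma 5, we can return \(R\). ∎

### 4.4 An infinite horizon

Definitions 2 and 3 also make sense for \(T=\infty\), with finite walks. The proof of Lemma 1 is unchanged.

**Corollary 1.** *A Kirchhoff network with an infinite horizon has a stable flow that is constant after \(O(mUD)\) periods. It can be computed in polynomial time if \(U\) or \(D\) is polynomially bounded.*

*Proof.* Apply Theorem 2 with \(T=2D(2mU+1)+1\). The sum of the agents' positions is a nondecreasing integer between \(0\) and \(2mU\). So it is constant on one of the \(2mU+1\) blocks \([2Dj,2D(j+1)]\) in \([0,T)\). Such a block is found by bisection, always keeping a range whose increase is smaller than its number of blocks.

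Freeze all positions from the midpoint of this block on. The clearing condition at time \(t\) involves only times within distance \(D\) of \(t\), so it now holds at all times. ∎

## 5 Networks with Production

A *mean payoff game* is played on a digraph with integer edge weights, in which every vertex has an outgoing edge and belongs to one of the players Max and Min. The problem is to decide whether Max can guarantee a nonnegative long-run average weight from a start vertex \(v_0\).

By positional determinacy [19], exactly one of the following holds. Either Max has a positional strategy under which all cycles reachable from \(v_0\) are nonnegative, or Min has one under which they are all negative.

### 5.1 A reduction from mean payoff games

**Theorem 3.** *From a mean payoff game one can construct, in polynomial time, an acyclic network of Kirchhoff agents and doubling agents, a horizon \(T\), an edge \(e\) and a time \(t\) with the following property. Every stable flow over time has \(f_e(t)=1\) if Max wins, and \(f_e(t)=0\) otherwise. This holds for divisible and for indivisible goods. One can require either that all capacities are 1, or that all transit times are 0 or 1.*

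We use circuits of splitters and *copy gates* on the integer times in \([0,T)\), with real signals. A wire that is read before time \(0\) shows \(0\). A wire that is read at time \(T\) or later shows its capacity. A copy gate has one input wire and two output wires, all of capacity 1. On input \(w\), its low wire carries \(\min\{2w,1\}\) and its high wire carries \((2w-1)^+\). Output wires may be left unused.

**Lemma 7.** *For each such circuit there is an acyclic network of linear size in which every stable flow over time induces a solution of the circuit. Its capacities are those of the wires, and its nonzero transit times are absolute values of delays.*

*Proof.* A splitter becomes a Kirchhoff agent and a copy gate becomes a doubling agent. Each prefers its low output to its high output. An unused wire becomes an edge to \(z\) with transit time \(0\).

A wire from \(i\) to \(j\), with capacity \(c\) and delay \(\delta\), becomes three Kirchhoff agents \(B\), \(K\), \(S\) and the seven edges

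\[
iB,\quad BK,\quad Bz,\qquad sS,\quad SK,\quad Sj,\qquad Kz,
\]

all of capacity \(c\). The edge \(BK\) has transit time \(\delta^+\), the edge \(SK\) has transit time \((-\delta)^+\), and the others have transit time \(0\). Agent \(B\) prefers \(BK\) to \(Bz\), agent \(S\) prefers \(SK\) to \(Sj\), and agent \(K\) prefers \(BK\) to \(SK\). The order \(s\), all \(S\), all gates, all \(B\), all \(K\), \(z\) is topological.

Consider a stable flow. If \(iB\) is unsaturated, then so is \(Bz\). Hence every unsaturated output of a gate starts an unsaturated walk to \(z\). It follows that each gate fills its low output first. It also follows that an indivisible doubling agent with inflow 1 has outflow 2. So each gate follows its rule.

Every copy of \(sS\) is saturated. Otherwise \(Sj\) is unsaturated, so some output of \(j\) is unsaturated, and there is a blocking walk from \(s\) to \(z\).

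When a copy of \(BK\) exists, it carries the whole inflow of \(B\). Otherwise it is unsaturated and \(Bz\) carries flow. Then either \(K\) receives flow from \(S\), and \(BK\) blocks, or \(Kz\) is unsaturated, and the walk \(BK,Kz\) blocks.

Suppose that a copy of \(SK\) exists, and let \(x\) be the amount that its head receives from \(B\). The edge carries at most \(c-x\). If it carried less, then \(Sj\) would carry flow and the walk \(SK,Kz\) would block. So \(Sj\) carries \(x\). If the copy of \(SK\) does not exist, then \(Sj\) carries \(c\).

Thus the flow on \(Sj\) at time \(t\) equals the flow on \(iB\) at time \(t-\delta\), with the stated boundary convention. ∎

*Proof of Theorem 3.* Let the game have \(h\) vertices. Replace each weight \(\omega\) by \((h+1)\omega+1\). Nonnegative simple cycles become positive, and negative ones stay negative. Let \(W\) be the largest absolute weight and put \(T=2hW\).

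For a signal \(y\) of capacity 1, let \(\operatorname{on}(y)\) be the least \(t\in[0,T]\) such that \(y=1\) on \([t,T)\). Let \(\operatorname{off}(y)\) be the largest \(t\in[0,T]\) such that \(y=0\) on \([0,t)\).

A splitter with quota 1 and two unit inputs serves as a logical gate. Its low output is an OR: it is 1 if some input is 1, and 0 if both are 0. Its high output is an AND in the same sense. Both outputs of a copy gate agree with the input when that is 0 or 1.

A *delay line* of length \(\delta\) turns a unit signal \(x\) into a unit signal \(y\) with

\[
\operatorname{on}(y)\le\max\{0,\operatorname{on}(x)+\delta\},\qquad\operatorname{off}(y)\ge\min\{T,\operatorname{off}(x)+\delta\}. \tag{4}
\]

A unit wire with delay \(\delta\) is a delay line. This will give the version with unit capacities. For the other version, we build delay lines from wires with delays in \(\{-1,0,1\}\).

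For \(\delta=L>0\), feed \(x\) to a splitter with quota \(L\). Return its low wire \(q\) to its input with delay \(1\), and let \(y\) be its high wire. Then

\[
q(t)=\min\{L,\,q(t-1)+x(t)\},\qquad y(t)=(q(t-1)+x(t)-L)^+,\qquad q(-1)=0.
\]

The store \(q\) is empty before \(\operatorname{off}(x)\) and gains at most one unit per period. From \(\operatorname{on}(x)\) on, it gains one unit per period until it is full. This gives (4).

For \(\delta=-L<0\), feed \(x\) to a splitter with quota 1. Return its high wire \(q\), of capacity \(L\), to its input with delay \(-1\), and let \(y\) be its low wire. Then

\[
q(t)=(q(t+1)+x(t)-1)^+,\qquad y(t)=\min\{1,\,q(t+1)+x(t)\},\qquad q(T)=L.
\]

The store is full from \(\operatorname{on}(x)\) on. Going backwards in time, it loses at most one unit per period. Before \(\operatorname{off}(x)\), it loses one unit per period until it is empty. This again gives (4).

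Now create a unit signal \(X_v\) for each game vertex \(v\), and distribute it by a tree of copy gates. For each edge \(vu\), send a copy of \(X_u\) through a delay line of length \(-\omega_{vu}\). Let \(X_v\) be the OR of these signals if \(v\) belongs to Max, and their AND otherwise. Consider any solution of this circuit.

Suppose that Max wins, and fix his positional strategy. If \(\operatorname{on}(X_v)>0\), then by (4) some edge \(vu\) consistent with the strategy satisfies

\[
\operatorname{on}(X_v)\le\operatorname{on}(X_u)-\omega_{vu}.
\]

Follow such edges from \(v_0\). They cannot close a cycle, since its weight would be at most zero. So within \(h-1\) steps they reach a vertex \(u\) with \(\operatorname{on}(X_u)=0\). Hence \(\operatorname{on}(X_{v_0})<hW\).

Suppose that Min wins, and fix her positional strategy. If \(\operatorname{off}(X_v)<T\), then some edge \(vu\) consistent with the strategy satisfies \(\operatorname{off}(X_v)\ge\operatorname{off}(X_u)-\omega_{vu}\). These edges cannot close a cycle, since its weight would be at least zero. Hence \(\operatorname{off}(X_{v_0})>T-hW=hW\).

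So \(X_{v_0}(hW)\) is 1 in the first case and 0 in the second. Lemma 7 completes the proof. ∎

### 5.2 A reduction to mean payoff games

A *max-atom* is a constraint \(x\le\max\{y,y'\}+d\), where \(x,y,y'\) are integer variables and \(d\) is an integer constant. Deciding whether a system of max-atoms has a solution is polynomial-time equivalent to solving mean payoff games [17,20].

**Theorem 4.** *For indivisible goods and arbitrary mappings, a stable flow over time that is a wave can be computed in time polynomial in \(m\), \(U\), \(\log D\) and \(\log T\), given an oracle for mean payoff games. For polynomially bounded capacities, the two problems are therefore equivalent under polynomial-time Turing reductions.*

*Proof.* Encode nondecreasing positions by the times

\[
\theta_{v,k}=\min\{t:p_v(t)\ge k\}\in[0,T],\qquad 1\le k\le C_v.
\]

These times are \(0\) for \(s\) and \(T\) for \(z\). We express \(\Psi\) in this encoding.

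We have \(\Psi(p)_v(t)\ge k\) exactly when position \(k-1\) is too small. Fix the offers and refusals of \(v(t)\) at this position. Each incoming edge then contributes the minimum of its tail's offer and a constant. So the inflow is the number of true statements in a fixed set \(A\) of statements of the form \(p_u(t-\tau_e)\ge l\). In the same way, the outflow is a constant minus the number of true statements in a fixed set \(B\) of statements of the form \(p_u(t+\tau_e)\ge l\).

Hence position \(k-1\) is too small exactly when, for some \(x\le|A|\), at least \(x\) statements of \(A\) and at least \(y(x)\) statements of \(B\) are true. Here \(y(x)\) is read from the table of \(v\). Threshold conditions have AND/OR circuits of polynomial size, by the usual dynamic program. So this condition has such a circuit too.

The statement \(p_u(t+\delta)\ge l\) becomes true at time \(\theta_{u,l}-\delta\). An AND becomes true at the maximum of the times of its inputs, and an OR at the minimum. Replace the gates accordingly, represent the constants true and false by \(0\) and \(T\), and project the outputs onto \([0,T]\). We obtain a monotone map \(\Theta\) that encodes \(\Psi\). It is given by a polynomial-size circuit of minima, maxima and additions of constants.

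Iterating \(\Theta\) from \((T,\dots,T)\) corresponds to iterating \(\Psi\) from zero. So the greatest fixed point of \(\Theta\) encodes the least fixed point of \(\Psi\). By Tarski's theorem, it is the greatest integer vector in the box with \(\theta\le\Theta(\theta)\).

Introduce one variable for each gate, bounded above by the gate's operation, and one reference variable that stands for zero. The condition \(\theta\le\Theta(\theta)\) and the bounds of the box become a system of max-atoms. A lower bound on one coordinate of \(\theta\) is another max-atom. Thus binary search with the oracle finds each coordinate of the greatest solution.

The flow is a stable wave by Theorem 1. The converse reduction is Theorem 3 with unit capacities. ∎

Mean payoff games can be solved in quasi-polynomial time [21]. By Theorem 4, the same holds for stable flows over time with indivisible goods and polynomially bounded capacities.

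## 6 Conclusion

In a network whose data do not change over time, some stable flow over time is a wave. Under Kirchhoff's law, each switching time of the wave is used exactly once. This gives a polynomial time algorithm when the capacities or the transit times are small. Production allows switching times to be copied, and in both cases this is enough to encode mean payoff games.

The main case left open is that of Kirchhoff networks in which both capacities and transit times are large. Lemma 5 holds there without change, so it would suffice to compute the discrepancies of a pinned circuit in time polynomial in \(\log D\). We also do not know whether the problem with production reduces to mean payoff games when goods are divisible or capacities are large. Finally, it would be interesting to replace the ellipsoid method by an augmenting algorithm in the spirit of [4,5].
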